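# Short Proofs of Risk-Aware Stability for Schur Stable Linear Systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give short proofs of two theorems of Chapman and Kalogerias about Schur stable discrete-time linear systems with additive noise and a quadratic state energy. The first bounds any real-valued coherent risk functional on $\mathcal L^q$, $1\le q<\infty$, of the state energy when the noise energy is bounded in $\mathcal L^q$. We observe that, on every sample path, the state energy is at most a decaying term plus a multiple of an average of past noise energies. The bound then follows by applying each coherence axiom once. The second theorem bounds a mean-conditional-variance functional when the noise is independent and certain of its statistics, up to order four, are bounded in time. It follows from the same formula for the state, with orthogonality in place of convexity. Both theorems are proved with their original constants.

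## I. Introduction

Classical stochastic stability theory describes the state of a system through its moments or through probabilities of large excursions [1]. Chapman and Kalogerias [2] replaced the expectation with a risk functional $\rho$ and studied bounds of the form

$$\rho(\psi(x_t))\le a\lambda^t\psi(\mathbf x)+b,\qquad t\in\{1,2,\dots\},\tag{1}$$

where $\psi(x_t)$ is the state energy and $\mathbf x$ is the initial condition. Their central result [2, Th. 2] establishes (1) for Schur stable linear systems and every real-valued coherent risk functional on $\mathcal L^q$, under a moment bound on the noise. The offset $b$ is proportional to the largest risk of the noise energy. A companion result [2, Th. 3] treats a mean-conditional-variance functional under fourth-order conditions. We reprove both.

### A. Literature related to the two theorems

We first describe the original proofs and then the other sources of our ideas. Comparisons refer to the arXiv text of [2]. We know of no other proof of either theorem, and we have not examined any later journal version.

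The proof of [2, Th. 2] represents the risk as a supremum of expectations over a family of densities. For each density, it establishes integrability, derives a one-step recursion from Young's inequality with a tuned parameter, and solves the recursion. It uses six lemmas [2, Lemmas 2–7], and a degenerate case is left to the reader. The proof of [2, Th. 3] introduces four auxiliary state sequences and invokes the converse Lyapunov theorem.

The closest precedent for our first proof is Kishida's treatment of worst-case conditional value-at-risk [3, Lemma 3.2], which also applies coherence axioms to a pathwise bound on the explicit solution. There, the dynamics matrix has norm less than one, and the noise is zero-mean and i.i.d. The accumulated noise is kept in one piece and evaluated by a moment formula specific to that functional. For a general functional, we instead separate the individual disturbances.

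The resulting pathwise bound is an elementary estimate of input-to-state type (cf. [4]). It could also be extracted by iterating the pointwise inequalities in the proof of [2, Lemma 7], and we claim no novelty for the bound itself. The expansion of the conditional variance in our second proof is due to Tsiamis et al. [5, Prop. 1] and is also used in [2, Lemma 8]. Our two supporting lemmas are standard. One is the usual quadratic Lyapunov estimate. The other uses the classical argument that positive functionals on a Banach lattice are bounded [6]. We prove all of these ingredients.

### B. Contributions

Our first contribution is to reduce [2, Th. 2] to one application of Jensen's inequality (Theorem 1). The dynamics are dealt with before any risk is evaluated. The risk bound therefore needs no duality theorem, Hölder inequality, recursion of expectations, or separate proof that the state energy is integrable. The argument also explains the offset constant, which is a product of two geometric series up to normalization.

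Our second contribution is a direct proof of [2, Th. 3] that uses neither auxiliary systems nor the converse Lyapunov theorem (Theorem 2).

### C. Organization, notation, and terminology

Section II recalls the definitions, and Section III contains the two proofs. Section IV gives examples, and Section V concludes. The Appendix proves the two lemmas.

We follow the notation of [2]. Thus $\mathbb N=\{1,2,\dots\}$, $\mathbb N_0=\mathbb N\cup\{0\}$, and $|\cdot|$ is the Euclidean norm. The sets $\mathcal S_n$ and $\mathcal S_n^+$ consist of the symmetric positive semidefinite and positive definite $n\times n$ matrices, respectively. For $H,R\in\mathcal S_n^+$, we put $H_R:=(R^{1/2})^\top HR^{1/2}$. All random variables are defined on one probability space $(\Omega,\mathcal F,P)$, and $\|\cdot\|_q$ is the norm of $\mathcal L^q=\mathcal L^q(\Omega,\mathcal F,P)$. We set $0^0=1$.

## II. Risk functionals and risk-aware stability

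**Example 1 (Coherent risk [7], [8]).** Let $q\in[1,\infty)$. A map $\varrho:\mathcal L^q\to\mathbb R$ is *coherent* if it is

- monotone: $\varrho(Z)\le\varrho(Z')$ whenever $Z\le Z'$ a.e.;
- translation equivariant: $\varrho(Z+s)=\varrho(Z)+s$ for $s\in\mathbb R$;
- positively homogeneous: $\varrho(sZ)=s\varrho(Z)$ for $s>0$;
- convex.

Such a map can be written as $\varrho(Z)=\sup_{\xi\in\mathcal A}E(Z\xi)$ for a family $\mathcal A$ of probability densities [8, Th. 6.6]. We need this fact only to name the family $\mathcal A$, which appears in one assertion of Theorem 1.

**Example 2 (Mean-conditional-variance [2, Ex. 4]).** For $\nu\ge0$, a sub $\sigma$-algebra $\mathcal G$ of $\mathcal F$, and $Z\in\mathcal L^1$, let

$$\rho_\nu(Z):=E(Z)+\nu E\big((Z-E(Z\,|\,\mathcal G))^2\big).$$

**Definition 1 (Risk-aware stability [2, Def. 3]).** A system is *stable with respect to $\rho$ in $\mathbb R^n$* if there are $\lambda\in[0,1)$, $a\ge0$, and $b\in\mathbb R$ such that, for all $t\in\mathbb N$ and $\mathbf x\in\mathbb R^n$, the energy $\psi(x_t)$ lies in the domain of $\rho$ and satisfies (1).

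## III. Stability proofs for stochastic linear systems

Let $A\in\mathbb R^{n\times n}$, let $w_0,w_1,\dots$ be random vectors in $\mathbb R^n$, and consider

$$x_{t+1}=Ax_t+w_t,\qquad x_0=\mathbf x\in\mathbb R^n.\tag{2}$$

Both proofs rest on the solution formula

$$x_t=A^t\mathbf x+\sum_{k=0}^{t-1}A^kw_{t-1-k}.\tag{3}$$

Fix $R\in\mathcal S_n^+$, and let $\psi(z):=z^\top Rz$. We call $H\in\mathcal S_n^+$ *admissible for $R$* if $H_R-A^\top H_RA\in\mathcal S_n^+$. Such an $H$ exists whenever $A$ is Schur stable, since one may take $H_R=\sum_{k\ge0}(A^k)^\top A^k$. For an admissible $H$, put

$$v(z):=z^\top H_Rz,\qquad \eta:=\frac{\lambda_{\min}(H_R-A^\top H_RA)}{\lambda_{\max}(H_R)},\qquad a_H:=\frac{\lambda_{\max}(H)}{\lambda_{\min}(H)}.$$

Then $\eta\in(0,1]$, and for all $k\in\mathbb N_0$ and $z\in\mathbb R^n$ (Lemma 1, Appendix),

$$\psi(A^kz)\le\frac{(1-\eta)^k}{\lambda_{\min}(H)}\,v(z)\le a_H(1-\eta)^k\psi(z).\tag{4}$$

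**Theorem 1 (Coherent stability [2, Th. 2]).** Let $\varrho$ be a real-valued coherent risk functional on $\mathcal L^q$, $q\in[1,\infty)$, with family of densities $\mathcal A$. For the system (2), suppose that

1. $\sup_{t\in\mathbb N_0}\big\|\,|w_t|^2\big\|_q<\infty$, and
2. $H$ is admissible for $R$.

If $\eta<1$, take any $\kappa\in(0,1)$ and set

$$\lambda=1-\kappa\eta,\qquad a=a_H,\qquad c=\frac{\lambda}{\lambda_{\min}(H)(1-\lambda)(\lambda-(1-\eta))}.$$

If $\eta=1$, set $\lambda=a=0$ and $c=1/\lambda_{\min}(H)$.

Then $b':=\sup_{t\in\mathbb N_0}\varrho(v(w_t))$ is finite. For all $t\in\mathbb N$, $\mathbf x\in\mathbb R^n$, and $\xi\in\mathcal A$, we have $\psi(x_t)\in\mathcal L^q$ and

$$E(\psi(x_t)\xi)\le\varrho(\psi(x_t))\le a\lambda^t\psi(\mathbf x)+cb'.\tag{5}$$

In particular, (2) is stable with respect to $\varrho$ in $\mathbb R^n$, with offset $b=cb'$.

**Remark 1 (Discussion of Theorem 1).** The idea is to factor the contraction rate as $1-\eta=\theta\lambda$. The powers of $\theta$ serve as weights in Jensen's inequality. The remaining powers of $\lambda$ average the past noise energies. Independence of the disturbances, a standing assumption in [2], is not needed.

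*Proof.* Fix $t\in\mathbb N$. We claim that there is a convex combination $Y_t$ of $v(w_0),\dots,v(w_{t-1})$, with deterministic coefficients, such that

$$0\le\psi(x_t)\le a\lambda^t\psi(\mathbf x)+cY_t.\tag{6}$$

If $\eta=1$, then (4) gives $A=0$ and $\psi\le cv$, so we may take $Y_t=v(w_{t-1})$.

If $\eta<1$, then $0<1-\eta<\lambda<1$. Put $\theta:=(1-\eta)/\lambda\in(0,1)$, so that $1/c=\lambda_{\min}(H)(1-\lambda)(1-\theta)$. For positive weights $p_k$ with sum one, convexity of the quadratic form $\psi$ gives

$$\psi\Big(\sum_k y_k\Big)\le\sum_k p_k\,\psi(y_k/p_k)=\sum_k\psi(y_k)/p_k.$$

Apply this to (3) with the weights $\theta^t$ and $(1-\theta)\theta^k$, $0\le k<t$, and then use (4):

$$
\begin{aligned}
\psi(x_t)&\le\frac{\psi(A^t\mathbf x)}{\theta^t}+\sum_{k=0}^{t-1}\frac{\psi(A^kw_{t-1-k})}{(1-\theta)\theta^k}\\
&\le a\lambda^t\psi(\mathbf x)+c\sum_{k=0}^{t-1}(1-\lambda)\lambda^k\,v(w_{t-1-k}).
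\end{aligned}
$$

The coefficients $(1-\lambda)\lambda^k$ sum to less than one. Rescaling them to have sum one can only increase the right side, which proves (6).

By the first assumption, the variables $v(w_s)\le\lambda_{\max}(H_R)|w_s|^2$ are bounded in $\mathcal L^q$. Hence $b'$ is finite (Lemma 2, Appendix), and $\psi(x_t)\in\mathcal L^q$ by (6). The four axioms of Example 1, in the order listed, now give

$$\varrho(\psi(x_t))\le\varrho\big(a\lambda^t\psi(\mathbf x)+cY_t\big)=a\lambda^t\psi(\mathbf x)+c\,\varrho(Y_t)\le a\lambda^t\psi(\mathbf x)+cb'.$$

The first inequality in (5) holds by the definition of $\mathcal A$. ∎

The functional $\rho_\nu$ need not be monotone, so it cannot be applied to (6) in this way. For independent noise, however, the centered terms of (3) are orthogonal, and $\rho_\nu$ can be computed directly.

**Remark 2 (Notation for Theorem 2).** In $\rho_\nu(\psi(x_t))$ and $\rho_\nu(\psi(d_t))$ below, the conditioning is on $\mathcal F_{t-1}:=\sigma(x_0,\dots,x_{t-1})$. For $t\in\mathbb N$, let

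$$
\begin{gathered}
\bar w_{t-1}:=E(w_{t-1}),\qquad d_t:=w_{t-1}-\bar w_{t-1},\qquad \Sigma_t:=E(d_td_t^\top),\\
\gamma_t:=E(d_t\,\psi(d_t)),\qquad \delta_t:=\operatorname{var}(\psi(d_t)),\qquad R_{\nu,t}:=R+4\nu R\Sigma_tR,\\
\bar{\mathbf w}_{t-1}:=(I_n-A^t)^{-1}\sum_{k=0}^{t-1}A^k\bar w_{t-1-k}.
\end{gathered}
$$

Given $\Sigma_u\in\mathcal S_n$ and $\mu\in\{0,\nu\}$, let $R_\mu:=R+4\mu R\Sigma_uR$, $\psi_\mu(z):=z^\top R_\mu z$, and

$$\tilde\psi_\mu(\mathbf x):=4\psi_\mu(\mathbf x)+4\lambda_{\max}(R_\mu)\sup_{t\in\mathbb N_0}|\bar{\mathbf w}_t|^2.$$

**Theorem 2 (Mean-conditional-variance stability [2, Th. 3]).** Let $\nu\ge0$, and let the disturbances in (2) be independent. Suppose that

1. each $w_t$ has a finite fourth moment, and $\Sigma_u-\Sigma_t\in\mathcal S_n$ for all $t\in\mathbb N$;
2. $H^\nu$ is admissible for $R_\nu$; and
3. the sequences $(\bar{\mathbf w}_t)$, $(\gamma_t)$, and $(\delta_t)$ are bounded.

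Then some $H^0$ is admissible for $R_0=R$. Fix any such matrix, keeping the given one if $\nu=0$. For $\mu\in\{0,\nu\}$, set

$$\lambda_\mu:=1-\frac{\lambda_{\min}(H^\mu_{R_\mu}-A^\top H^\mu_{R_\mu}A)}{\lambda_{\max}(H^\mu_{R_\mu})}\in[0,1),\qquad a_\mu:=\frac{\lambda_{\max}(H^\mu)}{\lambda_{\min}(H^\mu)}.$$

Also set

$$
\begin{gathered}
c_\nu:=\frac{2}{\lambda_{\min}(H^\nu)(1-\lambda_\nu)},\qquad s_\nu:=\sup_{t\in\mathbb N}E(d_t^\top H^\nu_{R_\nu}d_t),\\
b_{\nu,t}:=c_\nu s_\nu-E(d_t^\top R_{\nu,t}d_t)+2\psi_\nu(\bar{\mathbf w}_{t-1})+4\nu\gamma_t^\top R\bar{\mathbf w}_{t-1}.
\end{gathered}
$$

Then $b_\nu:=\sup_{t\in\mathbb N}\{\rho_\nu(\psi(d_t))+b_{\nu,t}\}$ is finite, and for all $t\in\mathbb N$ and $\mathbf x\in\mathbb R^n$,

$$\rho_\nu(\psi(x_t))\le a_\nu\lambda_\nu^t\tilde\psi_\nu(\mathbf x)+4\nu|\gamma_t|\sqrt{a_0\lambda_0^t\lambda_{\max}(R)\tilde\psi_0(\mathbf x)}+b_\nu.\tag{7}$$

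**Remark 3 (Discussion of Theorem 2).** The second assumption and Lemma 1 give $A^k\to0$. Hence $I_n-A^t$ is invertible, and $\bar{\mathbf w}_{t-1}$ is well defined. The proof shows that (7) remains true with $c_\nu$ halved.

*Proof.* The matrix $H^0:=(R^{-1/2})^\top H^\nu_{R_\nu}R^{-1/2}$ satisfies $H^0_R=H^\nu_{R_\nu}$, so it is admissible for $R$. For this or any other admissible $H^0$, Lemma 1 applies to both pairs $(R_\mu,H^\mu)$, with $1-\eta=\lambda_\mu$.

For $M\in\mathcal S_n$, we have $0\le E(d_t^\top Md_t)\le\operatorname{tr}(M\Sigma_u)$. Since $d_t$ is independent of $\mathcal F_{t-1}$, we also have $\rho_\nu(\psi(d_t))=E(\psi(d_t))+\nu\delta_t$. Together with the third assumption, these facts show that $s_\nu$ and $b_\nu$ are finite.

Fix $t\in\mathbb N$, and put $\bar x:=E(x_t)$. By (3), the states have finite fourth moments, so all expectations below are finite.

*The last disturbance.* Write $x_t=m+d_t$, where $m:=Ax_{t-1}+\bar w_{t-1}$ is $\mathcal F_{t-1}$-measurable and has mean $\bar x$. Then $E(\psi(x_t))=E(\psi(m))+E(\psi(d_t))$, and

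$$\psi(x_t)-E(\psi(x_t)\,|\,\mathcal F_{t-1})=2m^\top Rd_t+\psi(d_t)-E(\psi(d_t)).$$

By independence, the right side has second moment $4E(m^\top R\Sigma_tRm)+4\gamma_t^\top R\bar x+\delta_t$. Therefore

$$\rho_\nu(\psi(x_t))=\rho_\nu(\psi(d_t))+E(m^\top R_{\nu,t}m)+4\nu\gamma_t^\top R\bar x.\tag{8}$$

*The fluctuation.* By (3), $x_t=\bar x+\sum_{k=0}^{t-1}A^kd_{t-k}$. The $d_k$ are independent and centered, so cross terms have mean zero. Using $R_\nu-R_{\nu,t}\in\mathcal S_n$, then (4) and a geometric series, we obtain

$$
\begin{aligned}
E(m^\top R_{\nu,t}m)+E(d_t^\top R_{\nu,t}d_t)&=E(x_t^\top R_{\nu,t}x_t)\le E(\psi_\nu(x_t))\\
&=\psi_\nu(\bar x)+\sum_{k=0}^{t-1}E(\psi_\nu(A^kd_{t-k}))\\
&\le\psi_\nu(\bar x)+\tfrac12c_\nu s_\nu.
\end{aligned}\tag{9}
$$

*The mean.* Put $u:=\bar{\mathbf w}_{t-1}$. Taking expectations in (3) gives $\bar x=u+e$, where $e:=A^t(\mathbf x-u)$. By (4) and the inequality $\psi_\mu(y\pm z)\le2\psi_\mu(y)+2\psi_\mu(z)$, we have $2\psi_\mu(e)\le a_\mu\lambda_\mu^t\tilde\psi_\mu(\mathbf x)$ for $\mu\in\{0,\nu\}$. Since also $|Re|^2\le\lambda_{\max}(R)\psi_0(e)$, it follows that

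$$
\begin{aligned}
\psi_\nu(\bar x)&\le2\psi_\nu(u)+a_\nu\lambda_\nu^t\tilde\psi_\nu(\mathbf x),\\
\gamma_t^\top R\bar x&\le\gamma_t^\top Ru+|\gamma_t|\sqrt{a_0\lambda_0^t\lambda_{\max}(R)\tilde\psi_0(\mathbf x)}.
\end{aligned}\tag{10}
$$

Substituting (9) and (10) into (8) yields the two decaying terms of (7) plus $\rho_\nu(\psi(d_t))+b_{\nu,t}-\frac12c_\nu s_\nu$, and this last quantity is at most $b_\nu$. ∎

## IV. Illustrative examples

**Illustration 1 (Why the weights are geometric).** Take $n=1$, $R=H=1$, $A=r\in(0,1)$, and $w_t=1$ for all $t$. Then $\eta=1-r^2$, and the choice $\kappa=1/(1+r)$ gives $\lambda=\theta=r$. Start at the equilibrium $\mathbf x=1/(1-r)$. The summands of (3) are then $\theta^t\mathbf x$ and $(1-\theta)\theta^k\mathbf x$. They are proportional to our weights, so Jensen's inequality is an equality. Moreover, $\varrho(\psi(x_t))=(1-r)^{-2}=cb'$ for all $t$, so no smaller offset is valid for this system.

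**Illustration 2 (Exponential utility).** The bound (6) involves no risk functional and needs no moment assumption, so it also applies outside the coherent class. For $\beta>0$ and $Z\ge0$, let $\rho(Z):=\beta^{-1}\log E(e^{\beta Z})$. Convexity of the exponential gives $E(e^{\beta cY_t})\le\sup_sE(e^{\beta c\,v(w_s)})$. Hence, for any admissible $H$ and the constants of Theorem 1,

$$\rho(\psi(x_t))\le a\lambda^t\psi(\mathbf x)+\sup_{s\in\mathbb N_0}\rho\big(c\,v(w_s)\big).$$

This is a bound of the form (1) whenever the supremum is finite.

## V. Conclusion

Both linear stability theorems of [2] follow from the solution formula (3) and the decay estimate (4). For coherent risk, Jensen's inequality bounds the state energy through an average of noise energies, and the axioms turn this into a bound on the risk. For mean-conditional-variance with independent noise, orthogonality separates the disturbances and leaves only the mean of the state to estimate.

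## Appendix

**Lemma 1.** If $H$ is admissible for $R\in\mathcal S_n^+$, then $\eta\in(0,1]$ and (4) holds.

*Proof.* Admissibility gives $\eta>0$. For every $z\in\mathbb R^n$,

$$v(z)-v(Az)\ge\lambda_{\min}(H_R-A^\top H_RA)\,|z|^2\ge\eta\,v(z).$$

Thus $0\le v(Az)\le(1-\eta)v(z)$, which gives $\eta\le1$ and $v(A^kz)\le(1-\eta)^kv(z)$. The definition of $H_R$ gives $\lambda_{\min}(H)\psi\le v\le\lambda_{\max}(H)\psi$, and (4) follows. ∎

**Lemma 2.** Let $\varrho:\mathcal L^q\to\mathbb R$ be monotone and positively homogeneous. If $Z_t\ge0$ and $\sup_t\|Z_t\|_q<\infty$, then $\sup_t\varrho(Z_t)<\infty$.

*Proof.* Otherwise, choose $t_j$ with $\varrho(Z_{t_j})\ge4^j$ for each $j\in\mathbb N$. The series $Z:=\sum_j2^{-j}Z_{t_j}$ converges absolutely in $\mathcal L^q$, and $Z\ge2^{-j}Z_{t_j}$ a.e. Hence $\varrho(Z)\ge2^j$ for every $j$, contradicting $\varrho(Z)\in\mathbb R$. ∎
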